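# RECURSIVE ESTIMATION FOR STOCHASTIC DAMPING HAMILTONIAN SYSTEMS FROM TWO POSITIONS PER BURST.

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary stochastic damping Hamiltonian system in dimension $d$, with constant noise matrix, is observed through two close positions every $\Delta$ units of time, with $\Delta$ fixed. No acceleration can be computed from such data. We nevertheless construct an explicit recursive estimator of the drift and of the noise matrix. Suppose that the drift is a stable linear one plus a bounded $s$-Hölder term of any size ($s>2$) whose gradient vanishes at infinity, and that $\Delta$ avoids a discrete set of resonances. Then the rate on compact sets after $n$ bursts is $n^{-s/(2s+4)}$ if $d=1$ and $n^{-s/(2s+2d+4)}$ if $d\ge2$. For the drift these rates are minimax, over all widths of the bursts up to $\Delta/3$, when the class contains an isotropic oscillator. The upper bounds also hold for every smooth system satisfying the usual ergodicity assumptions, at any fixed $\Delta$ below a threshold depending on the system and on the compact set. Examples show that resonance can destroy identifiability when $d\ge2$, and that the law of a single burst does not suffice when $d\ge3$.

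*MSC 2020:* 62M05, 62G05, 62C20, 60H10.

*Keywords:* hypoelliptic diffusion, partial observations, low frequency data, aliasing, recursive estimation, minimax rate.

## 1. INTRODUCTION.

Consider a process $Z_t=(X_t,Y_t)\in\mathbb R^{2d}$, made of a position and a velocity, which solves

$$dX_t=Y_t\,dt,\qquad dY_t=b(X_t,Y_t)\,dt+\sigma\,dW_t. \tag{1.1}$$

Here $W$ is a standard Brownian motion, $\sigma$ is a constant symmetric positive definite matrix, and we put $a=\sigma^2$. The main case is $b(x,y)=-c(x,y)y-\nabla V(x)$, with damping $c$ and potential $V$ (Wu (2001)). Both $b$ and $\sigma$ are unknown. The process is stationary throughout, and indexed by $t\in\mathbb R$.

Cattiaux, León and Prieur (2015) proposed to sample this model at high frequency only locally, by recording a short burst of four positions once per unit of time. Two of the positions give a velocity, which is enough for the invariant density $p$. The drift is obtained by averaging second differences. This requires the total duration of the bursts to diverge, and for smooth coefficients it yields the rates $n^{-\vartheta}$, $\vartheta<1/4$.

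We ask whether the acceleration has to be measured at all. Our data are

$$\big(X_{i\Delta},\,X_{i\Delta+h_i}\big),\qquad 0\le i\le n,\qquad h_i\le\Delta/3, \tag{1.2}$$

where the spacing $\Delta$ is fixed and the widths $h_i$ are deterministic. We set $\hat Y_i=(X_{i\Delta+h_i}-X_{i\Delta})/h_i$ and $\hat Z_i=(X_{i\Delta},\hat Y_i)$. By convention, $h_i=0$ means that $\hat Y_i=Y_{i\Delta}$ is observed.

There are two obstacles. The invariant density determines the drift only through $\operatorname{div}_y(pb)$, which may miss magnetic or gyroscopic forces when $d\ge2$. The transition from one burst to the next is exposed to aliasing, and since the generator $L$ is neither elliptic nor self-adjoint, the usual spectral inversion is unavailable.

Our starting point is that, for a function $\phi$ of the position alone,

$$\mathbb E\big[\phi(X_0)\,Lf(Z_\Delta)+Y_0\cdot\nabla\phi(X_0)\,f(Z_\Delta)\big]=0. \tag{1.3}$$

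This identity is exact for every $\Delta$ and affine in $(b,a)$, and its second term contains no unknown coefficient. The previous position can thus serve as an instrument.

Let $s>2$ be the smoothness of $b$, and put

$$\nu=4\ \text{ if } d=1,\qquad \nu=2d+4\ \text{ if } d\ge2,\qquad \delta_i=i^{-1/(2s+\nu)}.$$

Let $K$ be a smooth kernel supported in the unit ball of $\mathbb R^{2d}$, with integral one and vanishing moments of orders $1$ to $2\lceil s\rceil$. To estimate $b(z_0)$, set $K_i(z)=\delta_i^{-2d}K((z-z_0)/\delta_i)$ and

$$f_i=K_i\ \text{ if } d\ge2,\qquad f_i(x,y)=\int_{-\infty}^yK_i(x,u)\,du\ \text{ if } d=1.$$

For $\theta=(v,\kappa,\alpha)$, with $v\in\mathbb R^d$, $\kappa\in\mathbb R$ and $\alpha$ a symmetric matrix, define

$$L_\theta f=y\cdot\nabla_xf+v\cdot\nabla_yf-\kappa f+\tfrac12\alpha:\nabla_y^2f .$$

When $d=1$ we impose $\kappa=0$ in the estimator. Given finitely many instruments $\phi_k\in C_c^\infty(\mathbb R^d)$, let $\Psi_n(\theta)$ be the vector defined by the recursion

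$$\Psi_{n,k}(\theta)=\frac{n-1}n\Psi_{n-1,k}(\theta)+\frac1n\Big[\phi_k(X_{(n-1)\Delta})\,L_\theta f_n(\hat Z_n)+\hat Y_{n-1}\cdot\nabla\phi_k(X_{(n-1)\Delta})\,f_n(\hat Z_n)\Big]. \tag{1.4}$$

It is affine in $\theta$, so only a fixed number of coefficients has to be stored. The estimator is

$$\hat\theta_n=\big(\hat b_n(z_0),\hat\kappa_n,\hat a_n\big)=\operatorname*{arg\,min}_{|\theta|\le\Theta}|\Psi_n(\theta)|, \tag{1.5}$$

where $\Theta$ is a large constant and the minimizer of least norm is taken.

Identity (1.3) is a special case of the moment conditions of Hansen and Scheinkman (1995). Recursive kernel averages go back to Wolverton and Wagner (1969). Reading the coefficients of an equation from several of its solutions, under a rank condition, is a known device in inverse problems (Bal and Uhlmann (2013)). That linear restrictions on the drift can remove aliasing in linear models is due to Phillips (1973); see also Blevins (2017). What is needed here is a proof of the rank condition for a nonlinear degenerate system, and a matching lower bound. Section 6.3 compares the results with earlier statistical work.

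Section 2 collects the properties of the model. Section 3 bounds the risk under a rank condition, which is verified in Section 4. Section 5 proves the lower bound. Section 6 studies resonances and the information contained in one burst.

The main results are as follows.

* Let $b$ be a stable linear drift plus a bounded $s$-Hölder term, of any size, whose gradient vanishes at infinity, and let $\Delta$ be non-resonant. Then the law of $(Z_0,Z_\Delta)$ determines $b$ and $\sigma$. If $h_i\le(i+1)^{-2}$, the estimator (1.5) has rate $n^{-s/(2s+\nu)}$ on a given ball, uniformly over such classes (Theorems 3.2 and 4.2).
* If the class contains an isotropic oscillator, no drift estimator does better, whatever the widths in (1.2) (Theorem 5.1).
* For every system satisfying Hypothesis $\mathcal H_1$ below and every ball, the upper bound holds at each sufficiently small fixed $\Delta$ (Theorem 4.1). It then gives every rate $n^{-\vartheta}$ with $\vartheta<1/2$.

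## 2. THE MODEL AND ITS PROPERTIES.

The generator is $L=y\cdot\nabla_x+b\cdot\nabla_y+\frac12a:\nabla_y^2$. We write $\mu=p\,dz$ for the invariant law and $p_t(z,z')$ for the transition density. We fix a closed ball $D\subset\mathbb R^{2d}$, and $D'$ is the concentric ball whose radius is larger by one.

Let $s_0$ be the largest integer strictly below $s$. The norm $\|f\|_{s,U}$ controls the derivatives of $f$ on $U$ up to order $s_0$, and the $(s-s_0)$-Hölder constants of those of order $s_0$. We omit $U=\mathbb R^{2d}$. For $\phi\in C_c^\infty(\mathbb R^d)$ we put

$$q_\phi(z')=\int\phi(x)\,p_\Delta(z,z')\,\mu(dz),$$

so that $\mathbb E[\phi(X_0)f(Z_\Delta)]=\int q_\phi f$.

We use two sets of assumptions. The first is that of Cattiaux, León and Prieur (2015).

**Hypothesis $\mathcal H_1$:** $b=-c(x,y)y-\nabla V(x)$, where

(i) $V$ is smooth and bounded below, its derivatives up to order three grow at most polynomially, and $\liminf_{|x|\to\infty}x\cdot\nabla V(x)/|x|>0$;

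(ii) $c$ is smooth and bounded, its derivatives up to order two grow at most polynomially, and its symmetric part is uniformly positive definite for large $|x|$ and all $y$.

For the second, let
$$A=\begin{pmatrix}0&I\\-S&-\Gamma\end{pmatrix},\qquad B=\begin{pmatrix}0\\ \sigma\end{pmatrix},\qquad \Sigma_t=\int_0^te^{uA}BB^Te^{uA^T}du,$$
where all eigenvalues of $A$ have negative real part. We call $\Delta$ *non-resonant* for $(A,\sigma)$ if the stationary solution of $dZ=AZ\,dt+B\,dW$ satisfies

$$\det\operatorname{Cov}(X_0,Y_\Delta\mid X_\Delta)\ne0. \tag{2.1}$$

**The class $\mathcal C$.** Fix $R>0$, a positive non-increasing function $\varpi$ tending to $0$ at infinity, and a compact set $\mathcal A$ of pairs $(A,\sigma)$ as above for which $\Delta$ is non-resonant. The class $\mathcal C$ consists of all $(b,\sigma)$ such that

$$b(x,y)=-Sx-\Gamma y+g(x,y),\qquad (A,\sigma)\in\mathcal A,\qquad \|g\|_s\le R,\qquad |\nabla g(x,y)|\le\varpi(|x|\wedge|y|).$$

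**Remark 2.2.** The determinant in (2.1) is analytic in $\Delta$. Since $X_0=X_\Delta-\Delta Y_\Delta+o(\Delta)$ in $\mathbb L^2$, it is equivalent to $(-\Delta)^d\det\operatorname{Var}(Y_0\mid X_0)$ near $0$. So each bounded interval contains only finitely many resonances.

We call $(A,\sigma)$ *isotropic* if $S=S_0I$, $\Gamma=\Gamma_0I$ and $\sigma=\sigma_0I$. In that case $\Delta$ is resonant exactly when $S_0>\Gamma_0^2/4$ and $\Delta\sqrt{S_0-\Gamma_0^2/4}\in\pi\mathbb Z$.

The perturbation $g$ need not be small. For instance, one may add any smooth compactly supported function to a quadratic potential, and any smooth matrix field with compact support in $(x,y)$ to a constant damping. ♢

In what follows, constants may depend on $d,s,\Delta,D,K,\Theta$ and the instruments. Under $\mathcal H_1$ they may also depend on the system. On $\mathcal C$ they are uniform over the class.

**Proposition 2.3.** *Under $\mathcal H_1$, and uniformly on $\mathcal C$, the following hold.*

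(P1) *$|Z_0|$ and $|b(Z_0)|$ have moments of all orders.*

(P2) *The strong mixing coefficient of $Z$ at lag $j\Delta$ is at most $C\rho^j$, for some $\rho<1$.*

(P3) *$p\le C$ on $D'$, and $p_{j\Delta}\le C$ on $D'\times D'$ for all $j\ge1$.*

(P4) *$\|b\|_{s,D'}+\|q_\phi\|_{s,D'}\le C(\phi)$.*

Under $\mathcal H_1$, properties (P1)–(P3) and the fact that $p$ is smooth and positive are stated in Section 2 of Cattiaux, León and Prieur (2015). Property (P4) follows from the hypoellipticity of $\partial_t-L^*$. For $\mathcal C$ we need a lemma, whose second part will also give the rank condition.

**Lemma 2.4.** *Let $(b,\sigma)\in\mathcal C$ and $w=z'-e^{\Delta A}z$. Let $J$ consist of the last $d$ rows of $\Sigma_\Delta^{-1}e^{\Delta A}$.*

(a) *For all $z,z'$,*
$$\big|\log p_\Delta(z,z')+\tfrac12w\cdot\Sigma_\Delta^{-1}w\big|\le C(1+|w|),\qquad \|p_\Delta(z,\cdot)\|_s\le C.$$

(b) *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $z\in\mathbb R^{2d}$ and $z'\in D$,*
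$$\Big|\frac{\nabla_{y'}p_\Delta(z,z')}{p_\Delta(z,z')}-Jz\Big|\le\varepsilon|z|+C_\varepsilon,\qquad \Big|\frac{\nabla^2_{y'}p_\Delta(z,z')}{p_\Delta(z,z')}-(Jz)^{\otimes2}\Big|\le\varepsilon|z|^2+C_\varepsilon .$$

*Proof.* **First step: a bridge representation.** Formulas of this kind are standard; see Delyon and Hu (2006) and Goldys and Maslowski (2006). Put

$$\zeta_t=\int_t^\Delta e^{(\Delta-u)A}B\,dW_u,\qquad N_t=B^Te^{(\Delta-t)A^T}\Sigma_\Delta^{-1},\qquad \omega_t=W_t-\int_0^tN_u\zeta_0\,du .$$

The Gaussian process $\omega$ is independent of $\zeta_0$. In the filtration enlarged by $\zeta_0$ we have $d\omega_t=d\bar W_t+m_t\,dt$, where $\bar W$ is a Brownian motion and
$$m_t=B^Te^{(\Delta-t)A^T}\Sigma_{\Delta-t}^{-1}\zeta_t-N_t\zeta_0 .$$

Let $I_u=\operatorname{diag}(u^{-3/2}I,u^{-1/2}I)$. As $u\to0$, the matrix $I_u\Sigma_uI_u$ has an invertible limit and $I_ue^{uA}B=O(u^{-1/2})$. Hence the centered Gaussian vector $m_t$ satisfies $\mathbb E|m_t|^2\le C/(\Delta-t)$. By the Burkholder and Minkowski inequalities, every adapted $F$ with $|F|\le1$ satisfies

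$$\Big\|\int_0^\Delta F_t\cdot d\omega_t\Big\|_{\mathbb L^r}\le C\sqrt r,\qquad r\ge2. \tag{2.5}$$

In particular such integrals are uniformly sub-Gaussian.

Define
$$\eta_t=\int_0^te^{(t-u)A}B\,d\omega_u,\qquad H_t=\int_0^te^{(t-u)A}BN_u\,du,\qquad \bar Z_t=e^{tA}z+H_tw+\eta_t .$$
Thus $\bar Z$ is the linear process conditioned to go from $z$ to $z'$. Let $\gamma=\sigma^{-1}g$, and let $\mathcal N$ be the centered Gaussian density with covariance $\Sigma_\Delta$. Girsanov's theorem gives

$$p_\Delta(z,z')=\mathcal N(w)\,\mathbb Ee^{\Lambda},\qquad \Lambda=\int_0^\Delta\gamma(\bar Z_t)\cdot(d\omega_t+N_tw\,dt)-\frac12\int_0^\Delta|\gamma(\bar Z_t)|^2dt. \tag{2.6}$$

The conditioning on $\zeta_0=w$ is justified by writing the stochastic integrals as limits of Riemann sums and using the independence of $\omega$ and $\zeta_0$.

**Second step: proof of (a).** By (2.5), $\|e^{\pm\Lambda}\|_{\mathbb L^r}\le C_re^{C|w|}$ for every $r$. This gives the first bound.

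The path $\bar Z_t$ is affine in $z'$, with bounded deterministic slope $H_t$. Apply (2.5) to the derivatives of $\gamma(\bar Z_t)$ in $z'$ and to their Taylor remainders. It shows that $z'\mapsto\Lambda$ is $s$-Hölder with values in every $\mathbb L^r$, and that its derivatives and Hölder constants on a unit ball are at most $C_r(1+|w|)$. By the chain rule and Hölder's inequality, $\mathbb Ee^\Lambda$ has $s$-Hölder norm at most $Ce^{C|w|}$ on this ball. The factor $\mathcal N(w)$ absorbs this growth.

**Third step: proof of (b).** Let $d\mathbb Q=e^\Lambda d\mathbb P/\mathbb Ee^\Lambda$. Taking derivatives in $z'$,

$$\frac{\nabla p_\Delta}{p_\Delta}=\mathbb E_{\mathbb Q}\big[\nabla\Lambda-\Sigma_\Delta^{-1}w\big],\qquad \frac{\nabla^2p_\Delta}{p_\Delta}=\mathbb E_{\mathbb Q}\big[(\nabla\Lambda-\Sigma_\Delta^{-1}w)^{\otimes2}+\nabla^2\Lambda\big]-\Sigma_\Delta^{-1}.$$

For $z'\in D$ we have $-\Sigma_\Delta^{-1}w=\Sigma_\Delta^{-1}e^{\Delta A}z+O(1)$. So it suffices to bound $\nabla\Lambda$ and $\nabla^2\Lambda$ under $\mathbb Q$.

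The relative entropy of $\mathbb Q$ is at most $\log\mathbb E(d\mathbb Q/d\mathbb P)^2\le C(1+|z|)$. By the entropy inequality, every $\Xi$ with $\mathbb Ee^{\Xi^2/C}\le2$ satisfies $\mathbb E_{\mathbb Q}\Xi^2\le C'(1+|z|)$. This applies to $\sup_t|\eta_t|$ and to the stochastic integrals in $\nabla\Lambda$ and $\nabla^2\Lambda$. Differentiating (2.6), we obtain

$$\mathbb E_{\mathbb Q}|\nabla^2\Lambda|\le C(1+|z|),\qquad \mathbb E_{\mathbb Q}|\nabla\Lambda|^2\le C(1+|z|)+C|z|^2\,\mathbb E_{\mathbb Q}\int_0^\Delta|\nabla g(\bar Z_t)|\,dt .$$

It remains to show that the last expectation tends to $0$ as $|z|\to\infty$. Write
$$\bar Z_t=|z|\,\ell_t+\eta_t+O(1),\qquad \ell_t=(e^{tA}-H_te^{\Delta A})\,z/|z| .$$
The path $\ell=(\ell^x,\ell^y)$ is analytic in $t$, and it satisfies $|\ell_0|=1$, $\ell_\Delta=0$ and $\dot\ell^x=\ell^y$. Hence neither $\ell^x$ nor $\ell^y$ vanishes identically, and both have finitely many zeros.

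The Lebesgue measure of $E_\varepsilon=\{t:|\ell_t^x|\wedge|\ell_t^y|\le\varepsilon\}$ therefore decreases to $0$ with $\varepsilon$. It is upper semicontinuous in $(z/|z|,A,\sigma)$, so the convergence is uniform by Dini's theorem. For large $|z|$ and $t\notin E_\varepsilon$ we have $|\nabla g(\bar Z_t)|\le\varpi(\varepsilon|z|/3)$, unless $\sup_t|\eta_t|>\varepsilon|z|/3$. This last event has $\mathbb Q$-probability at most $C/(\varepsilon^2|z|)$. Let $|z|\to\infty$, and then $\varepsilon\to0$. □

*Proof of Proposition 2.3 on $\mathcal C$.* By variation of constants, $Z_t$ differs from the linear process with the same starting point and noise by at most a constant $r_0$, for all $t\ge0$. The matrix $e^{\Delta A}$ is a strict contraction for the norm $(z\cdot\Sigma_\infty^{-1}z)^{1/2}$. This norm is thus a Lyapunov function for the transition kernel $P_\Delta$, and Lemma 2.4(a) gives a minorization on every ball. Harris' theorem (Hairer and Mattingly (2011)) yields a unique invariant law and

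$$\|P_{j\Delta}(z,\cdot)-\mu\|_{TV}\le C(1+|z|)\rho^j, \tag{2.7}$$

with constants depending only on the Lyapunov and minorization constants.

Letting $t\to\infty$, we see that $\mu$ is the law of a vector lying within distance $r_0$ of a centered Gaussian vector with covariance $\Sigma_\infty$. This gives (P1), and then (P2) by (2.7). For later use, it also gives, with $r_1=r_0+1$,

$$\big|\log\mu(\mathsf B(z,r_1))+\tfrac12z\cdot\Sigma_\infty^{-1}z\big|\le C(1+|z|), \tag{2.8}$$

where $\mathsf B(z,r)$ is the ball of center $z$ and radius $r$. Finally, (P3) and (P4) follow from Lemma 2.4(a). □

## 3. ESTIMATION OF THE DRIFT TERM AND OF THE VARIANCE IN THE STATIONARY REGIME.

### 3.1. The moment identity.

Write $q_k=q_{\phi_k}$, and define a matrix $M(z)$ by

$$(M(z)\theta)_k=v\cdot\nabla_yq_k(z)+\kappa\,q_k(z)-\tfrac12\alpha:\nabla_y^2q_k(z).$$

**Hypothesis $\mathcal H_R$ (rank condition):** there is $\lambda>0$ such that $|M(z)\theta|\ge\lambda|\theta|$ for all $z\in D$ and all $\theta=(v,\kappa,\alpha)$.

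**Lemma 3.1.** *Assume $\mathcal H_1$ or $(b,\sigma)\in\mathcal C$. Identity (1.3) holds for $\phi\in C_c^\infty$ and every smooth $f$ which is bounded together with its first two derivatives.*

*Assume also $\mathcal H_R$. If a stationary system (1.1) with $C^1$ drift $b'$ and noise $\sigma'$ has the same law of $(Z_0,Z_\Delta)$, then $\sigma'=\sigma$ and $b'=b$ on $D$.*

*Proof.* By stationarity, $\mathbb E[\phi(X_0)f(Z_t)]=\mathbb E[\phi(X_{\Delta-t})f(Z_\Delta)]$. Differentiate at $t=\Delta$, using Itô's formula on the left and $\dot X=Y$ on the right. This gives (1.3).

For compactly supported $f$, the same argument applies to the second system. Subtracting the two identities gives
$$\operatorname{div}_y\big((b'-b)q_k\big)-\tfrac12(a'-a):\nabla_y^2q_k=0 .$$
This says that $M(z)\big(b'-b,\operatorname{div}_y(b'-b),a'-a\big)=0$. □

### 3.2. Rate of convergence.

**Theorem 3.2.** *Assume $\mathcal H_1$ or $(b,\sigma)\in\mathcal C$, and assume $\mathcal H_R$. Let $0\le h_i\le(i+1)^{-2}$ and*
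$$\Theta\ge|a|+\sup_{D'}|b|+\|K\|_1\sup_{D'}|\operatorname{div}_yb| .$$
*Then, for all $n\ge1$,*

$$\sup_{z_0\in D}\ \mathbb E\big[|\hat b_n(z_0)-b(z_0)|^2+|\hat a_n-a|^2\big]\le C\,n^{-2s/(2s+\nu)} .$$

*On $\mathcal C$, the constant depends on the system only through $\lambda$.*

**Remark 3.3.** There is no lower bound on the widths, and the total duration $\sum h_i$ of the bursts is finite. The case $h_i=0$ is that of complete observation at the fixed step $\Delta$.

The unknown $\kappa$ stands for $\operatorname{div}_yb$, which has one derivative fewer than $b$. The third step below shows that this causes no loss. ♢

*Proof.* Write $\Psi_n(\theta)=\hat M_n\theta+\hat m_n$. Let $\tilde\Psi_n(\theta)=\tilde M_n\theta+\tilde m_n$ be the same quantity with $Y_{i\Delta}$ in place of $\hat Y_i$. We use repeatedly that
$$n\delta_n^{2s+\nu}=1,\qquad \frac1n\sum_{i\le n}\delta_i^s\le C\delta_n^s .$$

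**First step: reduction to complete observation.** By (P1), $\|\hat Y_i-Y_{i\Delta}\|_{\mathbb L^4}\le C\sqrt{h_i}\le C/(i+1)$. The derivatives of $f_i$ up to order three are bounded by $C\delta_i^{-\nu}$. Hence the substitution changes each coefficient of the $i$-th summand by at most

$$C\delta_i^{-\nu}\big(1+|Y_{(i-1)\Delta}|+|Y_{i\Delta}|\big)\big(|\hat Y_{i-1}-Y_{(i-1)\Delta}|+|\hat Y_i-Y_{i\Delta}|\big).$$

The $\mathbb L^2$ norm of this is at most $C\delta_i^{-\nu}/i=C\delta_i^{2s}$. So $\hat M_n-\tilde M_n$ and $\hat m_n-\tilde m_n$ are $O(\delta_n^s)$ in $\mathbb L^2$.

**Second step: the variance.** Each entry of $\tilde M_n$ and $\tilde m_n$ is a finite sum of averages $\frac1n\sum_iU_i$, where $U_i$ is a function of $(Z_{(i-1)\Delta},Z_{i\Delta})$ of one of two kinds.

(a) $|U_i|\le C\delta_i^{-\nu/2-d}\,\mathbf 1\{|Z_{i\Delta}-z_0|\le\delta_i\}$. This covers all the terms coming from $L_\theta f_i$, except $y\,\partial_xf_i$ when $d=1$.

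(b) $\|U_i\|_{\mathbb L^r}\le C\delta_i^{-\nu/2}$ for some $r>2$. This covers the remaining terms. Indeed, if $d=1$, then $|f_i|+|\partial_xf_i|\le C\delta_i^{-2}$. If $d\ge2$, then (P3) gives $\|f_i(Z_0)\|_{\mathbb L^{2+2/d}}\le C\delta_i^{-d-1}$. In both cases the factor $Y$ is handled by (P1) and Hölder's inequality.

For kind (a), (P3) gives $\operatorname{Var}U_i\le C\delta_i^{-\nu}$. For $i\ne j$, (P3) and (P2) give respectively

$$|\operatorname{Cov}(U_i,U_j)|\le C(\delta_i\delta_j)^{-\nu/2+d},\qquad |\operatorname{Cov}(U_i,U_j)|\le C(\delta_i\delta_j)^{-\nu/2-d}\rho^{|i-j|}.$$

The geometric mean of these bounds is $C(\delta_i\delta_j)^{-\nu/2}\rho^{|i-j|/2}$. For kind (b), Davydov's covariance inequality gives the bound $C(\delta_i\delta_j)^{-\nu/2}\rho^{(1-2/r)|i-j|}$. In both cases the variance of the average is at most $C/(n\delta_n^\nu)=C\delta_n^{2s}$.

**Third step: the bias.** By (1.3),
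$$\mathbb E\tilde\Psi_{n,k}(\theta)=\frac1n\sum_i\int q_k\,(L_\theta-L)f_i .$$
Put $\beta=b-b(z_0)$ and $\theta_n=(b(z_0),\kappa_n,a)$, where $\kappa_n=\frac1n\sum_i\int K_i\operatorname{div}_yb$ if $d\ge2$, and $\kappa_n=0$ if $d=1$. Then $|\theta_n|\le\Theta$. We claim that

$$|\mathbb E\tilde\Psi_n(\theta_n)|\le C\delta_n^s. \tag{3.4}$$

If $d=1$, the $i$-th term is $-\int K_i\,q_k\beta$. It is $O(\delta_i^s)$, because $q_k\beta$ is $s$-Hölder and vanishes at $z_0$.

If $d\ge2$, an integration by parts shows that the $i$-th term is

$$q_k(z_0)\int K_i\operatorname{div}_yb\;-\;\kappa_n\int K_iq_k\;-\;\int\big(q_k-q_k(z_0)\big)\,\beta\cdot\nabla_yK_i .$$

Since $\int K_iq_k=q_k(z_0)+O(\delta_i^s)$, the first two terms cancel on average up to $O(\delta_n^s)$.

In the third, both $q_k-q_k(z_0)$ and $\beta$ are $s$-Hölder and vanish at $z_0$. Their product is therefore $\Pi(z)+O(|z-z_0|^{s+1})$, where $\Pi$ is a polynomial of degree at most $2s_0$ with no constant or linear term in $z-z_0$. We have
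$$\int\Pi\cdot\nabla_yK_i=-\operatorname{div}_y\Pi(z_0)=0,\qquad \int|\nabla_yK_i|\le C/\delta_i .$$
So the third term is $O(\delta_i^s)$, and (3.4) follows.

**Fourth step: conclusion.** If $d\ge2$, then $\mathbb E\tilde M_n=-\frac1n\sum_i\int K_i(z)M(z)\,dz$. This tends to $-M(z_0)$ uniformly, by (P4) and since $s>2$. If $d=1$, then $\mathbb E\tilde M_n\theta$ tends in the same way to
$$\big(vq_k(z_0)-\tfrac12\alpha\,\partial_yq_k(z_0)\big)_k=M(z_0)(-\alpha/2,v,0).$$
In both cases, $\mathcal H_R$ gives $|\mathbb E\tilde M_n\theta|\ge\frac\lambda4|\theta|$ for $n\ge n_0$.

By the definition of $\hat\theta_n$, we have $|\hat M_n(\hat\theta_n-\theta_n)|\le2|\Psi_n(\theta_n)|$. Therefore

$$\frac\lambda4|\hat\theta_n-\theta_n|\le2|\Psi_n(\theta_n)|+2\Theta\,|\hat M_n-\mathbb E\tilde M_n| .$$

By the first three steps, the right-hand side is $O(\delta_n^s)$ in $\mathbb L^2$. For $n<n_0$ the error is at most $2\Theta$. □

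## 4. THE RANK CONDITION.

### 4.1. General systems and small fixed spacing.

**Theorem 4.1.** *Assume $\mathcal H_1$. Let the $\phi_k$ be the monomials of degree at most two, multiplied by a smooth cut-off equal to one near the projection of $D$ on the position space. There is $\Delta_0>0$, depending on the system, on $D$ and on the cut-off, such that $\mathcal H_R$ holds for every $\Delta\le\Delta_0$.*

*Proof.* Let $q(t,\cdot)$ denote $q_\phi$ at spacing $t$. It solves $\partial_tq=L^*q$ with initial value $\phi p$. For an integer $m$, put

$$u=\mathbf 1_{t>0}\Big(q-\sum_{j\le m}\frac{t^j}{j!}(L^*)^j(\phi p)\Big).$$

In the sense of distributions on $\mathbb R\times\mathbb R^{2d}$,
$$(\partial_t-L^*)u=\frac{t_+^m}{m!}(L^*)^{m+1}(\phi p)\in H^m_{\rm loc}.$$
The operator $\partial_t-L^*$ satisfies the bracket condition, so $u\in H^m_{\rm loc}$ by Hörmander (1967). For large $m$ it follows that $u\in C^5$. As $u$ vanishes for $t<0$, it is $O(t^3)$ in $C^2(D)$.

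Since $L^*p=0$, we have
$$L^*(\psi p)=p\,\big(-y\cdot\nabla_x+\tilde b\cdot\nabla_y+\tfrac12a:\nabla_y^2\big)\psi,\qquad \tilde b=-b+a\nabla_y\log p .$$
Hence, in $C^2(D)$,

$$\psi:=\frac qp=\phi-t\,y\cdot\nabla\phi+\frac{t^2}2\big(y\cdot\nabla^2\phi\,y-\tilde b\cdot\nabla\phi\big)+O(t^3).$$

Replacing $q_k$ by $q_k/p$ in the definition of $M(z)$ amounts to an invertible triangular change of $\theta$. At $z_0=(x_0,y_0)\in D$ we may also replace the monomials in $x$ by monomials in $x-x_0$. The triple $(\psi,\nabla_y\psi,\nabla_y^2\psi)(z_0)$ is then

* $(1,0,0)+O(t^3)$ for $\phi=1$;
* $t\,\big[(-e\cdot y_0,\,-e,\,0)+O(t)\big]$ for $\phi=e\cdot(x-x_0)$;
* $t^2\big[(\tfrac12y_0\cdot Qy_0,\,Qy_0,\,Q)+O(t)\big]$ for $\phi=\tfrac12(x-x_0)\cdot Q(x-x_0)$, with $Q$ symmetric.

Divide these rows by $1$, $t$ and $t^2$ respectively. The resulting matrix converges, uniformly on $D$, to a block triangular matrix whose diagonal blocks are constant and invertible. □

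### 4.2. Asymptotically linear systems and non-resonant spacing.

For a general $\Delta$, the expansion in time is of no use. We place the instruments far from the origin instead. A path that starts far away and reaches $D$ at time $\Delta$ spends most of its time where the system is nearly linear.

**Theorem 4.2.** *There are $\binom{d+2}2$ instruments and $\lambda>0$, depending only on $\mathcal C$ and $D$, such that $\mathcal H_R$ holds for every system in $\mathcal C$.*

**Remark 4.3.** The ball $D$ is arbitrary. By Lemma 3.1, a system of $\mathcal C$ therefore has no alias: no other stationary system (1.1) with a $C^1$ drift has the same law of $(Z_0,Z_\Delta)$. ♢

*Proof.* Let $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ be equal to one on the ball of radius $r_1$. For $\xi\in\mathbb R^d$, let $q_\xi$ correspond to $\phi=\chi(\cdot-\xi)$. Fix $z'\in D$ and consider the probability measure

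$$\pi_\xi(dz)=\chi(x-\xi)\,p_\Delta(z,z')\,\mu(dz)\,/\,q_\xi(z').$$

**First step: concentration of $\pi_\xi$.** Let
$$Q(z)=z\cdot\Sigma_\infty^{-1}z+e^{\Delta A}z\cdot\Sigma_\Delta^{-1}e^{\Delta A}z,$$
and let $z_\xi$ minimize $Q$ on $\{x=\xi\}$. The point $z_\xi$ is linear in $\xi$. By Lemma 2.4(a) and (2.8), applied on $\mathsf B(z_\xi,r_1)$,

$$q_\xi(z')\ge\exp\big(-\tfrac12Q(z_\xi)-C(1+|\xi|)\big). \tag{4.4}$$

The gradient $\nabla Q(z_\xi)$ is $O(|\xi|)$ and has no $y$-component. So if $|x-\xi|\le C$, then
$$Q(z)\ge Q(z_\xi)+c|z-z_\xi|^2-C'|\xi| .$$
For such $z$, the same two estimates and (4.4) give

$$\pi_\xi(\mathsf B(z,r_1))\le\exp\big(-c'|z-z_\xi|^2+C(1+|\xi|)\big).$$

Summing over a lattice, we get $\int|z-z_\xi|^2\,\pi_\xi(dz)\le C(1+|\xi|)$.

Define the matrix $T$ by $T\xi=Jz_\xi$. Integrating Lemma 2.4(b) against $\pi_\xi$, we obtain for every $\varepsilon>0$, at the point $z'$,

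$$\Big|\frac{\nabla_yq_\xi}{q_\xi}-T\xi\Big|\le\varepsilon|\xi|+C_\varepsilon,\qquad \Big|\frac{\nabla_y^2q_\xi}{q_\xi}-(T\xi)^{\otimes2}\Big|\le\varepsilon|\xi|^2+C_\varepsilon. \tag{4.5}$$

**Second step: $T$ is invertible.** Consider the stationary linear system. There $z_\xi=\mathbb E[Z_0\mid X_0=\xi,Z_\Delta=0]$. So $T\xi$ is the gradient in $y'$, at $(\xi,0)$, of the log-density of $(X_0,Z_\Delta)$. Thus $-T$ is the $(Y_\Delta,X_0)$ block of the inverse covariance matrix of $(X_0,X_\Delta,Y_\Delta)$.

It is then also the off-diagonal block of the inverse of the conditional covariance matrix of $(X_0,Y_\Delta)$ given $X_\Delta$. By the block inversion formula, it is invertible exactly when (2.1) holds. The inverse is bounded on the compact set $\mathcal A$.

**Third step: choice of the instruments.** Take $\phi_k=\chi(\cdot-R_*k)$, for $k\in\mathbb N^d$ with $k_1+\dots+k_d\le2$. Put $\theta'=(v',\kappa,\alpha')=(R_*v,\kappa,R_*^2\alpha)$. By (4.5), as $R_*\to\infty$,

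$$\frac{(M(z')\theta)_k}{q_k(z')}=\kappa+v'\cdot Tk-\tfrac12\alpha':(Tk)^{\otimes2}+o(1)\,|\theta'|,$$

uniformly on $D$ and $\mathcal C$. The main term is a polynomial of degree two in $k$. Such a polynomial is determined by its values on our set of indices, and $T$ is uniformly invertible. So for $R_*$ large and fixed, the vector on the left has norm at least $c|\theta'|$. We conclude with (4.4). □

## 5. THE MINIMAX RATE.

For a sequence of widths $h=(h_i)$, define

$$\mathcal R_n(h)=\inf_{\hat b}\ \sup_{(b,\sigma)\in\mathcal C}\ \mathbb E\int_D|\hat b-b|^2,$$

where the infimum is over all estimators based on (1.2).

**Theorem 5.1.** *Let $s>2$, and assume that $\mathcal A$ contains an isotropic pair. There are $c,C>0$ such that, for all large $n$,*

$$\mathcal R_n(h)\ge c\,n^{-2s/(2s+\nu)}$$

*for every sequence $h$ with values in $[0,\Delta/3]$, and*

$$\mathcal R_n(h)\le C\,n^{-2s/(2s+\nu)}$$

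*if moreover $h_i\le(i+1)^{-2}$. The upper bound is attained by the recursive estimator (1.5). The lower bound holds already for known $\sigma$ and for the systems of $\mathcal C$ that satisfy $\mathcal H_1$.*

**Remark 5.2.** The value $\nu=4$ for $d=1$ equals $2d+2$. When $d\ge2$, the two additional powers come from perturbations with $\operatorname{div}_yg=0$. These have no compactly supported analogue in dimension one. ♢

The upper bound follows from Theorems 3.2 and 4.2. For the lower bound we perturb the isotropic drift $b_0=-S_0x-\Gamma_0y$.

Let $\Phi\ne0$ be a smooth $\mathbb R^d$-valued field supported in the unit ball of $\mathbb R^{2d}$. If $d\ge2$ we require $\operatorname{div}_y\Phi=0$, which is achieved by $\Phi=(\partial_{y_2}\Phi_0,-\partial_{y_1}\Phi_0,0,\dots,0)$. Choose a cube in $D$ that does not meet $\{y=0\}$. Put $\delta=\delta_n$, and place in the cube $m\asymp\delta^{-2d}$ disjoint balls $\mathsf B(z_j,\delta)$. For $\iota\in\{0,1\}^m$, set

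$$g_\iota(z)=\epsilon\sum_j\iota_j\,(\partial_{y_1}^3\Phi)\Big(\frac{z-z_j}\delta\Big),\qquad \epsilon=\varepsilon_0\delta^s .$$

For $\varepsilon_0\le1$ small enough, $(b_0+g_\iota,\sigma_0I)\in\mathcal C$. This system satisfies $\mathcal H_1$, with $V=S_0|x|^2/2$ and $c=\Gamma_0I-g_\iota y^T/|y|^2$.

The next lemma bounds the information in one burst, even when the full state is known before and after it.

**Lemma 5.3.** *Start the process at time $0$ from any $z$. Let $t_1=\Delta/3$ and $t_2=t_1+h$, with $0\le h\le\Delta/3$. Let $\mathcal G$ be generated by $X_{t_1}$, $(X_{t_2}-X_{t_1})/h$ (read as $Y_{t_1}$ if $h=0$) and $Z_\Delta$. The $\chi^2$ divergence on $\mathcal G$ of the law with drift $b_0+g_\iota$ from the law with drift $b_0$ is at most $C\epsilon^2\delta^{\nu-2d}$, uniformly in $z$, $h$ and $\iota$.*

*Proof.* We work under the linear law and write $g=g_\iota$.

**First step: linearization.** Let $\mathcal I=\sigma_0^{-1}\int_0^\Delta g(Z_t)\cdot dW_t$, and let $\mathcal E_t$ be the associated exponential martingale. The divergence equals $\|\mathbb E[\mathcal E_\Delta-1\mid\mathcal G]\|_{\mathbb L^2}^2$. Since $|g|\le C\epsilon$, we have $\mathbb E(\mathcal E_t-1)^2\le C\epsilon^2$. By the Itô isometry,

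$$\|\mathcal E_\Delta-1-\mathcal I\|_{\mathbb L^2}=\Big\|\sigma_0^{-1}\int_0^\Delta(\mathcal E_t-1)\,g(Z_t)\cdot dW_t\Big\|_{\mathbb L^2}\le C\epsilon^2\le C\epsilon\delta^2 .$$

It thus suffices to bound $\|\mathbb E[\mathcal I\mid\mathcal G]\|_{\mathbb L^2}$ by $C\epsilon\delta^2$ if $d\ge2$, and by $C\epsilon\delta$ if $d=1$.

**Second step: a formula for $\mathbb E[\mathcal I\mid\mathcal G]$.** Let $G$ vanish on $(-\infty,0]$ and solve $G''+\Gamma_0G'+S_0G=0$ on $(0,\infty)$, with $G(0+)=0$ and $G'(0+)=1$. Then
$$X_t-\mathbb EX_t=\sigma_0\int_0^\Delta G(t-u)\,dW_u .$$
So $\mathcal G$ is generated by the Wiener integrals of the four scalar functions

$$G(\Delta-\cdot),\qquad G'(\Delta-\cdot),\qquad G(t_1-\cdot),\qquad \big(G(t_2-\cdot)-G(t_1-\cdot)\big)/h .$$

These functions are uniformly bounded, and continuous in $\mathbb L^2$ with respect to $h\in[0,\Delta/3]$. They are linearly independent for each $h$, as one sees by looking at them successively from $\Delta$ backwards. Their span therefore has an orthonormal basis $e_1,\dots,e_4$ with $\sup|e_l|\le C$, uniformly in $h$.

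Put $\xi_l=\int_0^\Delta e_l\,dW\in\mathbb R^d$ and $\mathsf m_t=\sum_le_l(t)\xi_l$. By isotropy,
$$\operatorname{Cov}(X_t,\mathsf m_t)=c_1(t)I,\qquad \operatorname{Cov}(Y_t,\mathsf m_t)=c_2(t)I,$$
for scalar functions $c_1,c_2$.

For a test function $F$, the duality between the Itô integral and the Malliavin derivative gives
$$\mathbb E[F(\xi)\,\mathcal I]=\sigma_0^{-1}\sum_l\int_0^\Delta e_l(t)\,\mathbb E\big[\nabla_{\xi_l}F(\xi)\cdot g(Z_t)\big]\,dt .$$
Regress $Z_t$ on $\xi$ and integrate by parts in $\xi_l$. This yields

$$\sigma_0\,\mathbb E[\mathcal I\mid\mathcal G]=\int_0^\Delta\mathbb E\big[\mathsf m_t\cdot g(Z_t)-c_1(t)\operatorname{div}_xg(Z_t)-c_2(t)\operatorname{div}_yg(Z_t)\ \big|\ \mathcal G\big]\,dt. \tag{5.4}$$

Here $\|\mathsf m_t\|_{\mathbb L^2}+|c_2(t)|\le C$. Let $\tau(t)$ be the distance from $t$ to $\{0,t_1,t_2,\Delta\}$. The map $u\mapsto\operatorname{Cov}(X_u,\mathsf m_t)$ is Lipschitz, uniformly in $t$ and $h$. At each of these four times $u$ it equals $\sigma_0G(u-t)I$, because $G(u-\cdot)$ then belongs to the span of the $e_l$. Hence

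$$|c_1(t)|\le C\tau(t).$$

**Third step: smoothing in the velocity.** Fix $t$ with $\tau=\tau(t)>0$. Take $\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)=0$ and $\varphi'(0)=1$. Add $\eta(u)=\tau\varphi((u-t)/\tau)$ to the first coordinate of the position. This is a Cameron–Martin shift of $W$, with squared norm

$$\sigma_0^{-2}\int(\eta''+\Gamma_0\eta'+S_0\eta)^2\,du\le C/\tau .$$

It increases $Y_t^1$ by one, and changes neither $\xi$ nor the other coordinates of $Z_t$. By the Cauchy–Schwarz inequality, the conditional variance of $Y_t^1$ given all these variables is at least $\tau/C$. Three Gaussian integrations by parts give, for smooth $U$ with compact support,
$$\big|\mathbb E[\partial_{y_1}^3U(Z_t)\mid\mathcal G]\big|\le C\tau^{-3/2}\|U\|_\infty .$$

Set $\mathsf w(t)=\min(1,\delta^3\tau(t)^{-3/2})$. From the form of $g$ we deduce

$$\big|\mathbb E[g(Z_t)\mid\mathcal G]\big|\le C\epsilon\,\mathsf w(t),\qquad \big|\mathbb E[\nabla g(Z_t)\mid\mathcal G]\big|\le C\epsilon\,\delta^{-1}\mathsf w(t).$$

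Now $\int\mathsf w\le C\delta^2$ and $\int\tau\mathsf w\le C\delta^3$. So the first two terms of (5.4) are $O(\epsilon\delta^2)$ in $\mathbb L^2$. The third term vanishes if $d\ge2$, and is $O(\epsilon\delta)$ if $d=1$. □

*Proof of the lower bound in Theorem 5.1.* We add to the data the full states at the times $(i-\frac13)\Delta$, $0\le i\le n+1$. This can only decrease the minimax risk.

Suppose first that at time $-\Delta/3$ every system starts from the invariant law $\mu_0$ of the linear one, and let $\mathbb P_\iota$ be the law of the enlarged data. By the Markov property, the chain rule and Lemma 5.3,

$$\mathrm{KL}(\mathbb P_\iota,\mathbb P_0)\le C(n+1)\epsilon^2\delta^{\nu-2d}\le C\varepsilon_0^2\,m .$$

The Varshamov–Gilbert lemma provides at least $2^{m/8}$ vectors $\iota$, including $0$, with mutual Hamming distances at least $m/8$. The corresponding drifts are $2c\epsilon$-separated in $\mathbb L^2(D)$, for some $c>0$. Fix $\varepsilon_0$ small. By Fano's lemma (Tsybakov (2009), Chapter 2), for large $n$ and any estimator $\hat b$ there is $\iota$ such that

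$$\mathbb P_\iota\big(\|\hat b-b_0-g_\iota\|_{\mathbb L^2(D)}\ge c\epsilon\big)\ge\tfrac12 .$$

It remains to return to the stationary regime. Let $\mu_\iota$ be the invariant law of the perturbed system. Run both systems from $\mu_\iota$ for a time $j\Delta$. Girsanov's theorem, Pinsker's inequality and (2.7) give
$$\|\mu_\iota-\mu_0\|_{TV}\le C\epsilon\sqrt j+C\rho^j\qquad\text{for all } j\ge1 .$$
This distance therefore tends to $0$ uniformly in $\iota$. Starting from $\mu_\iota$, the probability above is still at least $1/4$ for large $n$. Hence $\mathcal R_n(h)\ge c^2\epsilon^2/4$. □

## 6. ADDITIONAL RESULTS AND COMMENTS.

### 6.1. Resonant spacings.

Condition (2.1) cannot simply be dropped from Theorem 4.2.

**Proposition 6.1.** *For $d\ge2$ and $\Delta=1$, there are two linear systems satisfying $\mathcal H_1$, with the same $V$ and $\sigma$ but different dampings, for which the stationary sequences $(Z_i)_{i\in\mathbb Z}$ have the same law.*

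*Proof.* Let $d=2$; for larger $d$, append independent oscillators. Take $V=\frac12(S_1x_1^2+S_2x_2^2)$ with $S_j=1+4\pi^2j^2$. Take for $c$ either $\left(\begin{smallmatrix}2&1\\0&2\end{smallmatrix}\right)$ or its transpose, and let $a=c+c^T$.

Both systems have invariant density proportional to $e^{-V(x)-|y|^2/2}$. In both, $A$ has characteristic polynomial $\prod_j(u^2+2u+S_j)$, with the four distinct roots $-1\pm2\pi\mathrm i$ and $-1\pm4\pi\mathrm i$. So $e^A=e^{-1}I$ in both cases, and the two Gaussian sequences have the same covariances. □

### 6.2. What a single burst determines.

The estimator (1.5) uses the dependence between consecutive bursts. We now show that this is necessary in general, although not for identifying systems whose forces derive from a dissipation function.

**Theorem 6.2.** (a) *Let $(b,\sigma)$ and $(b',\sigma')$ satisfy $\mathcal H_1$. Assume that they have the same law of $(X_0,X_t)$ along a sequence $t\downarrow0$. Then $\sigma'=\sigma$ and $p'=p$. If moreover $a^{-1}b(x,\cdot)$ is a gradient for every $x$, which is always the case when $d=1$, then $b'=b$.*

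(b) *For $d\ge3$ there are two distinct systems satisfying $\mathcal H_1$, linear outside a compact set, with the same law of $(X_0,X_t)$ for every $t$.*

*Proof.* (a) The law of $(X_0,(X_t-X_0)/t)$ tends to $\mu$, so $p'=p$. Let $\mathsf C(u)=\mathbb E[Y_0Y_u^T]$. By Itô's formula and (P1),

$$\mathsf C(u)=\mu(yy^T)+u\,\mu(yb^T)+\tfrac{u^2}2\mu\big(y(Lb)^T\big)+o(u^2).$$

Since $\mathbb E(X_t-X_0)^{\otimes2}=\int_0^t(t-u)(\mathsf C+\mathsf C^T)(u)\,du$, the symmetric parts of these three coefficients agree for the two systems. Applying $\mu(Lf)=0$ to $f=yy^T$ and to $f=y\cdot a^{-1}b$ gives

$$\mu(yb^T+by^T)=-a,\qquad \mu(y\cdot a^{-1}Lb)=-\mu\big(|\sigma^{-1}b|^2+\operatorname{div}_yb\big).$$

So $a'=a$, and $\mu(|\sigma^{-1}b|^2+\operatorname{div}_yb)$ takes the same value for $b$ and $b'$.

Let $g=b'-b$. The two stationary equations give $\operatorname{div}_y(pg)=0$. By a cut-off argument, $\mu(g\cdot\nabla_yF)=0$ for every locally Lipschitz $F$ such that $|g|F$ and $g\cdot\nabla_yF$ are $\mu$-integrable.

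First take for $F$ the function $\log p$ truncated at $\pm j$. Since $g\cdot\nabla_y\log p=-\operatorname{div}_yg$, letting $j\to\infty$ gives $\mu(\operatorname{div}_yg)=0$. Hence $\mu(|\sigma^{-1}b'|^2)=\mu(|\sigma^{-1}b|^2)$.

Next take $F$ with $\nabla_yF=a^{-1}b$ and $F(x,0)=0$. This gives $\mu(g\cdot a^{-1}b)=0$. Expanding $|\sigma^{-1}(b+g)|^2$, we find $\mu(|\sigma^{-1}g|^2)=0$, so $g=0$.

(b) Let $d=3$ and $\sigma=I$, and take
$$b_\pm=-x-y\pm\chi(|z|^2)\,x\times y,$$
with $0\ne\chi\in C_c^\infty(0,\infty)$. Both systems are equivariant under rotations, so their stationary laws are rotation invariant. The map $z\mapsto-z$ exchanges the two systems.

Any two vectors of $\mathbb R^3$ are sent to their opposites by a half-turn about a common normal. So the average over rotations of any function of $(X_0,X_t)$ is even, and it has the same expectation for both systems. For $d>3$, let the cross product, the rotations and the sign change act on the first three coordinates only. □

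### 6.3. Comparison with existing results.

The nonparametric drift estimators known to us for (1.1) use either second differences with a step tending to zero (Cattiaux, León and Prieur (2014, 2015)) or the whole trajectory (Dexheimer and Strauch (2022)). With four positions per burst, Cattiaux, León and Prieur (2015) obtain exponents below $1/4$, and below $1/3$ when velocities are also observed. With two positions, under the assumptions of Theorem 4.1 or 4.2, our exponent $s/(2s+\nu)$ exceeds $1/4$ as soon as $s>\nu/2$ and tends to $1/2$. Their results are central limit theorems, whereas ours are risk bounds.

At a fixed sampling step, minimax rates for scalar reflected diffusions are due to Gobet, Hoffmann and Reiß (2004). Algebraic rates for the diffusivity of a multidimensional reflected diffusion are obtained by Nickl (2024) and by Alberti, Barnes, Jambhale and Nickl (2024). These models are elliptic and reversible, and the proofs use eigenfunctions. With $h_i=0$, Theorem 5.1 gives the sharp fixed-step rate for a model which is neither, and the rank condition plays the role of their gradient conditions on eigenfunctions. Instrumental variables are used for parametric estimation of diffusions by Ruzayqat, Bortz and Dukić (2026).

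Several points remain open. We do not know whether $\mathcal H_R$ holds at large spacings for systems that are not asymptotically linear, nor whether a single burst identifies every system when $d=2$. The bandwidths depend on $s$, and the rate for $a$ is not claimed to be optimal. Finally, the constant $\lambda$ furnished by Theorem 4.2 can be very small, because the instruments constructed there rely on rare excursions.
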